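\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Generalization Analysis of Agent Behavior Prediction\\
by a Single Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models that predict the behavior of advertisers or crowd workers are trained on dependent data. Tian et al.\ (2014) proved a uniform convergence bound for such models in terms of an empirical covering number and a $\beta$-mixing coefficient. Bounds of this kind are usually proved by comparing the data with independent blocks, symmetrizing, and applying a concentration inequality. In this paper we replace all three tools by one computation. We construct a measure whose total mass is at most the covering number and which dominates, for every function in the class, a version of the data law biased toward that function. The domination takes three lines to check and holds under arbitrary dependence. Markov's inequality then gives the theorem. The proof is self-contained, and its bound is slightly stronger: the mixing coefficient is not multiplied by the number of blocks.
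\end{abstract}

\section{Introduction}

An online platform sends feedback to its agents, and the agents react by changing what they do. Forecasting these reactions from the platform's logs is called \emph{agent behavior prediction} (ABP) \cite{tian}. Since each log entry influences the next, generalization bounds for independent samples do not apply as they stand.

\subsection{An Example of ABP}

In sponsored search, a log entry lists the current bid, the feedback and the next bid of every advertiser. The number $Z$ of possible entries is finite but exponential in the number of advertisers, so it can be far larger than the length $T$ of the log. One therefore wants to measure a model class by its covers on $T$ points. A union bound over one cover of the whole state space does not achieve this.

\subsection{Uniform Convergence for ABP}

Let $\Delta$ be the supremum, over a model class $\cF$, of the gap between empirical and expected risk. The main result of Tian et al.\ \cite{tian}, their Uniform Convergence Theorem, says that for a loss $l$ bounded by $B$ and for $T=2\tau m$,
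\begin{equation}\label{original}
P(\Delta\ge\epsilon)\le 16\,\cN(\epsilon/16,l\circ\cF,T)\exp\Big(-\frac{\epsilon^2\tau}{128B^2}\Big)+2\tau\beta(z,m).
\end{equation}
The notation is defined in Section~\ref{model}. A proof faces two difficulties: the data are dependent, and the cover changes with the points being covered.

\subsection{Related Work}

The proof in \cite{tian} follows Yu \cite{yu} and rests on three tools. Yu's lemma replaces alternate blocks of data by independent copies. Symmetrization \cite{vc,pollard} introduces a ghost sample and random signs, so that a cover can be fixed by conditioning. Hoeffding's inequality \cite{hoeffding} then handles each element of the cover. The shortest routes to (\ref{original}) that we know have these same three stages. Variants use Berbee's coupling \cite{berbee} for the first stage, as in \cite{barrera,brock}, or McDiarmid's inequality and Rademacher complexity for the rest \cite{mohri}. Martingale methods avoid independent copies, but the bounds in \cite{abeles,bibaut} involve other complexity measures, namely online regret and sequential bracketing entropy.

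Our argument borrows several ideas. Dominating a family of laws by one measure, such as a mixture over a cover, is standard in universal coding \cite{shtarkov,cbl}. Products of factors $1+\lambda u$ are the capital processes of testing by betting \cite{betting}. The closest relative of our construction is the coupling of Haghtalab, Roughgarden and Shetty \cite{hrs}; see also \cite{block}. They draw an adaptive sequence from a pool of independent points by rejection sampling, and then apply results for independent data to the pool. We use a pool to generate \emph{alternatives} to the data law, and need no result for independent data. Splitting time into arithmetic progressions and recombining them by convexity is due to Hoeffding \cite[Section~5]{hoeffding}. Finally, our weights are the acceptance probabilities of a maximal coupling, and controlling the average coupling error by Markov's inequality appears in Rio \cite[Chapter~6]{rio}.

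\subsection{Our Results}

We treat the two difficulties with one device.

First, we build a measure $Q$ from the empirical covers and bound its ratio to the data law from below (Lemma~\ref{ratio}). This step assumes nothing about the dependence in the data. To our knowledge, this way of obtaining a covering number bound is new.

Second, we deduce (\ref{original}) in full (Theorem~\ref{main}). The only outside facts used are Markov's inequality, the inequality of arithmetic and geometric means, and $1+a\ge e^{a-a^2}$ for $a\ge-1/2$.\footnote{The derivative of $\log(1+a)-a+a^2$ is $a(1+2a)/(1+a)$, so its minimum on $[-1/2,\infty)$ is at $a=0$.} The same proof lowers the factor $16$ to $2$, uses covers on $2\tau$ points instead of $T$, and replaces $2\tau\beta(z,m)$ by $(4B/\epsilon)\beta(z,m)$.

\section{Agent Behavior Prediction}\label{model}

This section recalls the setting of \cite{tian}, beginning with the data and then turning to the learning problem.

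\subsection{Agent Behaviors: A Stationary Process}

In round $t$ the agents have joint behavior $b_t$ and receive joint feedback $h_t$. The observation $z_t=(h_t,b_t,b_{t+1})$ lies in a finite set $[Z]=\{1,\dots,Z\}$. In \cite{tian}, $(z_t)_{t\ge1}$ is taken to be a stationary Markov chain with marginal law $\pi$. We use only that every $z_t$ has law $\pi$. We write $\pi g=\sum_x\pi(x)g(x)$.

The mixing coefficient $\beta(z,m)$ is the supremum over $k$ of the total variation distance between the joint law of $(z_t)_{t\le k}$ and $(z_t)_{t\ge k+m}$ and the product of their two laws. Here the distance between $\mu$ and $\nu$ is $\sup_A|\mu(A)-\nu(A)|$, which on a finite set equals $\sum_x(\mu(x)-\nu(x))_+$.

\subsection{Learning a Behavior Model}

A model $f\in\cF$ predicts $b_{t+1}$ from $(h_t,b_t)$ and suffers a loss $l(f,z_t)$, where $|l|\le B$. Put $l\circ\cF=\{l(f,\cdot):f\in\cF\}$ and
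\[
err_S^T(f)=\frac1T\sum_{t=1}^Tl(f,z_t),\qquad
err_\pi(f)=\pi\, l(f,\cdot),\qquad
\Delta=\sup_{f\in\cF}\big|err_S^T(f)-err_\pi(f)\big|.
\]

Let $\cG$ be a nonempty class of functions on $[Z]$. An \emph{$\alpha$-cover of $\cG$ at $y\in[Z]^n$} is a subset of $\mathbb{R}^n$ that contains, for each $g\in\cG$, a vector $c$ with $\max_j|g(y_j)-c_j|\le\alpha$. The covering number $\cN(\alpha,\cG,n)$ is the maximum over $y$ of the size of a smallest such cover. It is nondecreasing in $n$. Requiring the vectors $c$ to come from $\cG$ can only increase it, so our bounds also hold under that convention.

\section{Generalization Bounds by Change of Measure}

We reach the main result, Theorem~\ref{main}, in three steps: (1) we construct the measure $Q$; (2) we compare it with the data law; (3) we apply the comparison to the training sample. Table~\ref{notation} collects the notation.

\subsection{Constructing a Dominating Measure}

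Let $X=(X_1,\dots,X_n)$ be any random element of $[Z]^n$. For $x\in[Z]^n$ put
\[
p_j(x)=P(X_j=x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}),
\]
with $p_j(x)=\pi(x_j)$ if the conditioning event has probability zero. Thus $P(X=x)=\prod_jp_j(x)$.

Let $\cG$ be a nonempty class of functions from $[Z]$ to $[0,1]$, and let $0<\lambda\le1/2$. For each $y\in[Z]^n$, take a smallest $\lambda/2$-cover of $\cG$ at $y$, add $\lambda/2$ to every coordinate, and call the resulting set $V(y)$. For every $g\in\cG$, some $v\in V(y)$ satisfies
\begin{equation}\label{cover}
g(y_j)\le v_j\le g(y_j)+\lambda\qquad(1\le j\le n).
\end{equation}
By minimality, every $v\in V(y)$ satisfies (\ref{cover}) for some $g$. Hence $0\le\lambda v_j\le\lambda+\lambda^2<1$.

Given $y$ and $v\in V(y)$, generate a sequence as follows. At step $j$, output $y_j$ with probability $\lambda v_j$. Otherwise draw from the conditional law of $X_j$, using the outputs so far as the history. The sequence has law
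\[
q_{y,v}(x)=\prod_{j=1}^n\Big[\lambda v_j\one_{x_j=y_j}+(1-\lambda v_j)\,p_j(x)\Big].
\]
Sum these laws over the cover and average over $y$:
\[
Q(x)=\sum_{y\in[Z]^n}\pi(y_1)\cdots\pi(y_n)\sum_{v\in V(y)}q_{y,v}(x).
\]
Each $q_{y,v}$ has mass one, so
\begin{equation}\label{mass}
\sum_xQ(x)\le\cN(\lambda/2,\cG,n).
\end{equation}

\subsection{Likelihood Ratio Bound}

When $v$ approximates $g$, the procedure above tends to insert points at which $g$ is large. So $Q$ gives extra mass to samples on which some $g$ has a large average. The next lemma makes this precise.

\begin{lemma}\label{ratio}
Define the weights $w_j(x)=\min\{1,\pi(x_j)/p_j(x)\}$ whenever $P(X=x)>0$. Then
\begin{equation}\label{key}
E\,\sup_{g\in\cG}\ \prod_{j=1}^n\Big[1+\lambda\big(w_j(X)\,g(X_j)-\pi g-\lambda\big)\Big]\le\cN(\lambda/2,\cG,n).
\end{equation}
\end{lemma}

\begin{proof}
Fix $g\in\cG$ and $x$ with $P(X=x)>0$. In the definition of $Q(x)$, keep for each $y$ just one $v$ that satisfies (\ref{cover}). All brackets below are positive, because $\lambda+\lambda^2<1$. Therefore
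\begin{align*}
Q(x)&\ge\sum_{y\in[Z]^n}\ \prod_{j=1}^n\pi(y_j)\Big[\lambda g(y_j)\one_{x_j=y_j}+\big(1-\lambda g(y_j)-\lambda^2\big)p_j(x)\Big]\\
&=\prod_{j=1}^n\Big[\lambda\pi(x_j)g(x_j)+\big(1-\lambda\,\pi g-\lambda^2\big)p_j(x)\Big]\\
&\ge P(X=x)\prod_{j=1}^n\Big[1+\lambda\big(w_j(x)\,g(x_j)-\pi g-\lambda\big)\Big].
\end{align*}
The equality sums over each $y_j$ separately, and the last line uses $\pi(x_j)\ge w_j(x)p_j(x)$. The left side does not depend on $g$. Take the supremum over $g$, sum over $x$, and apply (\ref{mass}).
\end{proof}

\subsection{Uniform Convergence Bound}

The weights in Lemma~\ref{ratio} equal one for independent draws from $\pi$. For observations taken $m$ rounds apart, they fall short of one by at most $\beta(z,m)$ in expectation. This is the only way in which mixing enters.

\begin{theorem}[Uniform Convergence Theorem]\label{main}
Let $\epsilon>0$, and let $m,\tau$ be positive integers with $2\tau m=T$. Then
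\begin{equation}\label{strong}
P(\Delta\ge\epsilon)\le2\,\cN(\epsilon/16,l\circ\cF,2\tau)\exp\Big(-\frac{\epsilon^2\tau}{128B^2}\Big)+\frac{4B}{\epsilon}\,\beta(z,m).
\end{equation}
Consequently, (\ref{original}) holds.
\end{theorem}

The proof defines two nonnegative random variables $W$ and $D$, bounds their means, and shows that $\Delta\ge\epsilon$ forces one of them to be large.

\begin{proof}
Since $\Delta\le2B$, we may assume $\epsilon\le2B$. Both bounds are unchanged when $l$, $\epsilon$ and $B$ are divided by $2B$, so let $B=1/2$. Put
\[
\lambda=\epsilon/8\le1/8,\qquad n=2\tau,\qquad
\cG=\big\{\tfrac12+l(f,\cdot),\ \tfrac12-l(f,\cdot):f\in\cF\big\}.
\]
Then $\Delta=\sup_{g\in\cG}\big(\frac1T\sum_tg(z_t)-\pi g\big)$ and $\cN(\lambda/2,\cG,n)\le2\,\cN(\epsilon/16,l\circ\cF,2\tau)$.

For $r=1,\dots,m$, apply Lemma~\ref{ratio} to $X=(z_r,z_{r+m},\dots,z_{r+(n-1)m})$, and let $W_r$ be the supremum in (\ref{key}). Each time $t\le T$ belongs to exactly one of these progressions. Write $w_t$ for the weight that it receives there, and set
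\[
W=\frac1m\sum_{r=1}^mW_r,\qquad D=\frac1T\sum_{t=1}^T(1-w_t).
\]
The lemma gives $EW\le\cN(\lambda/2,\cG,n)$. Let $A_t=(z_{t-m},z_{t-2m},\dots)$ be the possibly empty list of earlier terms in the progression of $t$. By the definition of the weights,
\[
E(1-w_t)=\sum_{\xi}\sum_{x\in[Z]}\big(P(A_t=\xi,\,z_t=x)-P(A_t=\xi)\,\pi(x)\big)_+ .
\]
This is the total variation distance between the law of $(A_t,z_t)$ and the product of its marginals. Hence $ED\le\beta(z,m)$.

Now suppose that $\Delta\ge\epsilon=8\lambda$ and $D<4\lambda$. Then some $g\in\cG$ has $\frac1T\sum_tg(z_t)-\pi g\ge4\lambda+D$. Put $u_t=w_tg(z_t)-\pi g-\lambda$. Since $w_tg(z_t)\ge g(z_t)-(1-w_t)$, the average of the $u_t$ is at least $3\lambda$. Also $|u_t|\le9/8$, so $u_t^2\le2$ and $\lambda u_t\ge-1/2$. The inequality of arithmetic and geometric means and $1+a\ge e^{a-a^2}$ give
\[
W^m\ \ge\ \prod_{r=1}^mW_r\ \ge\ \prod_{t=1}^T(1+\lambda u_t)\ \ge\ e^{3T\lambda^2-2T\lambda^2},
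\]
that is, $W\ge e^{n\lambda^2}$. By Markov's inequality,
\[
P(\Delta\ge\epsilon)\le P\big(W\ge e^{n\lambda^2}\big)+P(D\ge4\lambda)
\le\cN(\lambda/2,\cG,n)\,e^{-n\lambda^2}+\frac{\beta(z,m)}{4\lambda}.
\]
As $B=1/2$, we have $n\lambda^2=\epsilon^2\tau/(128B^2)$ and $1/(4\lambda)=4B/\epsilon$. This proves (\ref{strong}).

If $\tau\ge2B/\epsilon$, each term on the right of (\ref{strong}) is at most the corresponding term of (\ref{original}). If $\tau<2B/\epsilon$, then $\epsilon^2\tau<4B^2$, and the right side of (\ref{original}) exceeds $16e^{-1/32}>1$. So (\ref{original}) holds in both cases.
\end{proof}

\noindent\textbf{Remark}: The points $y$ do the job usually given to a ghost sample, in that averaging over them produces $\pi g$. But the cover is taken at $y$ alone and never at the data, so there is nothing to symmetrize. It reaches the data through the indicator $\one_{x_j=y_j}$, which turns $g(y_j)$ into $g(x_j)$.

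\medskip
Substituting a value of $m$ in (\ref{strong}) gives a rate under algebraic mixing.

\begin{corollary}
Suppose that $\beta(z,m)\le\beta_0m^{-\gamma}$ with $\gamma>0$. Let $C,s>0$ be such that $m=CT^{1/(1+s)}$ and $T/(2m)$ are integers. Then for every $\epsilon>0$,
\[
P(\Delta\ge\epsilon)\le2\,\cN(\epsilon/16,l\circ\cF,T)\exp\Big(-\frac{\epsilon^2\,T^{s/(1+s)}}{256B^2C}\Big)+\frac{4B\beta_0}{\epsilon\,C^{\gamma}}\,T^{-\gamma/(1+s)}.
\]
\end{corollary}

The last term tends to zero for every $s>0$. Its counterpart in \cite{tian} has order $T^{(s-\gamma)/(1+s)}$ and requires $s<\gamma$.

\section{Conclusion and Future Work}

We have derived the uniform convergence theorem for agent behavior prediction from one likelihood ratio, without independent blocks, symmetrization or Hoeffding's inequality. The argument uses covers at a single scale, as the theorem does. A natural next question is whether a mixture over several scales gives chaining bounds as directly.

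\begin{table}[ht]
\centering\small
\begin{tabular}{|c|l|}
\hline
Notation & Meaning\\ \hline
$z_t,\ [Z],\ \pi$ & Observation in round $t$, its state space and its law\\ \hline
$l,\ B,\ \Delta$ & Loss, bound on $|l|$, and uniform deviation over $\cF$\\ \hline
$m,\ n=2\tau$ & Spacing and length of the progressions\\ \hline
$\cN,\ \beta$ & Covering number and mixing coefficient\\ \hline
$V(y),\ Q$ & Shifted cover at $y$, and the dominating measure\\ \hline
$p_j,\ w_j$ & Conditional probability and weight of the $j$-th point\\ \hline
$W,\ D$ & Averages of the suprema $W_r$ and of the deficits $1-w_t$\\ \hline
\end{tabular}
\caption{Notation}\label{notation}
\end{table}

\end{document}
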